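# Proximal Operators of Subquadratic Norms: A Logarithmic Reduction and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A subquadratic norm Ω is defined by a convex penalty Γ on a vector of weights. Generic algorithms for these norms use the proximal operator of Γ because that of Ω appears much harder. We study how much harder it is. If Γ is monotone and its proximal operator accepts coordinatewise step sizes, then $\lceil 11\ln(1/\epsilon)\rceil$ calls compute the proximal operator of Ω to relative error $\epsilon$. The bound is independent of the norm, the dimension and the input, and it extends to matrix weights. It yields an $O(1/T^2)$ first-order learning algorithm with $O(\log T)$ calls per iteration. Three lower bounds, valid for all randomized algorithms, show that the logarithm is optimal and that both hypotheses are needed. With scalar step sizes, $\tilde\Theta(d)$ calls are necessary and sufficient at accuracy $d^{-6}$ in dimension $d$. Without monotonicity, constant accuracy requires at least of the order of $d^{1/5}$ calls. Every subquadratic norm has a monotone penalty, so two penalties for the same norm can differ in cost by a power of the dimension.

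## 1 Introduction

Prior knowledge about the support of a predictor is often imposed through a norm [Bach *et al.*, 2012; Micchelli *et al.*, 2013]. With a data matrix $X$, a convex loss $F$ and $\lambda>0$, the estimator solves

$$\min_{w\in\mathbb R^d}\ \psi(w):=F(Xw)+\lambda\Omega(w). \tag{1}$$

Many of these norms are *subquadratic*, meaning that

$$\Omega(w)=\frac12\inf_{\eta\in\mathbb R^d_+}\Big(\sum_{j=1}^d\frac{w_j^2}{\eta_j}+\Gamma(\eta)\Big) \tag{2}$$

for a convex, positively homogeneous Γ. Sankaran *et al.* [2020] start from the observation that $\mathrm{prox}_\Gamma$ can be available when $\mathrm{prox}_\Omega$ is not. They give primal-dual methods for (1) that use only the former, with rate $O(1/T)$ and an instance-dependent constant. They leave inexact evaluation of $\mathrm{prox}_\Omega$, and general reweighted least-squares formulations, as future work.

The underlying question is whether $\mathrm{prox}_\Gamma$ can replace $\mathrm{prox}_\Omega$ at essentially no loss. The answer depends on whether Γ is monotone and on whether its proximal operator can be diagonally scaled. Our results are as follows.

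- For monotone Γ, the parameter-free algorithm Newton-η reduces its error bound for the proximal problem of Ω by a factor $5/6$ with each scaled call (Theorem 1). The same holds for matrix weights (Theorem 2).
- Problem (1) is then solved at the rates known for an exact $\mathrm{prox}_\Omega$, with $O(\log T)$ calls per iteration. These are $O(1/T^2)$ for smooth losses and $O(1/T)$ for Lipschitz losses (Theorem 3).
- Without scaling, the number of calls must be linear in $d$ at inverse-polynomial accuracy, even for monotone Γ (Theorem 4). Cutting planes match this up to a logarithm.
- Without monotonicity, no dimension-free rate exists, even with scaling (Theorem 5).
- With both properties, $\log(1/\epsilon)$ is the optimal order (Theorem 6).

**Notations.** Products, quotients, powers and positive parts of vectors are coordinatewise. We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf 1$ for the vector of ones, and $I_S$ for the convex indicator of $S$. In (2), $x^2/0$ is $0$ if $x=0$ and $+\infty$ otherwise. We set $\mathrm{prox}_g(z)=\arg\min_w\frac12\|w-z\|^2+g(w)$. The letter $c$ denotes positive absolute constants.

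## 2 Subquadratic Norms

A *penalty* is a closed, convex, positively homogeneous function Γ that is infinite outside $\mathbb R^d_+$, positive away from $0$, and finite at some strictly positive vector. It is *monotone* if $\Gamma(\eta)\le\Gamma(\eta')$ whenever $0\le\eta\le\eta'$. Every penalty has a monotone hull $\bar\Gamma(\eta)=\min_{\eta'\ge\eta}\Gamma(\eta')$ on $\mathbb R^d_+$, which defines the same norm.

A penalty is the support function of the closed convex set $P=\partial\Gamma(0)$, and $P-\mathbb R^d_+=P$. Taking conjugates in (2) shows that the dual unit ball of Ω is $K=\{s:s^2\in P\}$. Hence

$$\mathrm{prox}_\Omega(z)=z-\arg\min_{s\in K}\|s-z\|. \tag{3}$$

For an input $z$, define

$$\Phi(w)=\tfrac12\|w-z\|^2+\lambda\Omega(w),\qquad G(\eta)=\sum_j\frac{z_j^2}{\lambda+\eta_j}+\Gamma(\eta).$$

Insert (2) into Φ and minimize over $w$ first, as in [Baldassarre *et al.*, 2012]. The minimizer is $w(\eta)=z\eta/(\lambda+\eta)$, and

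$$\Phi(w(\eta))\le\tfrac\lambda2G(\eta),\qquad \min\Phi=\tfrac\lambda2\min G. \tag{4}$$

**Example 1. Cone norms** [Micchelli *et al.*, 2013]. Here $\Gamma(\eta)=\mathbf 1^\top\eta+I_{\mathcal H}(\eta)$ for a convex cone $\mathcal H\subseteq\mathbb R^d_+$. Tree sparsity uses an *order cone*, which is defined by inequalities $\eta_i\ge\eta_j$. These penalties are generally not monotone.

**Example 2. Relaxations of set functions** [Obozinski and Bach, 2012]. For a positive set function $S$, let $\Gamma(\eta)$ be the maximum of $p^\top\eta$ over all $p\ge0$ with $\sum_{j\in A}p_j\le S(A)$ for every nonempty $A$. This penalty is monotone whether or not $S$ is submodular. The latent group Lasso is a special case.

## 3 Existing Algorithms

**Generic methods.** ADMM-η and CP-η [Sankaran *et al.*, 2020] apply operator splitting to a conic form of (1). Accelerating in η instead requires a ridge-regularized learning problem to be solved at every step. Proximal gradient on $G$ has a sublinear bound that involves the size of the optimal weights. None of these gives a linear rate that is uniform over Γ.

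**Combinatorial methods.** On order cones and polymatroids, large families of separable problems reduce to one weighted least-squares problem [Barlow and Brunk, 1972; Fujishige, 1980]. Obozinski and Bach [2012] compute $\mathrm{prox}_\Omega$ for submodular $S$ by decomposition. We claim no speed-up in these classical cases. Our reduction needs no combinatorial structure.

**Newton methods.** Newton-η is a damped proximal Newton-type method [Lee *et al.*, 2014]. Friedlander and Goh [2017] study how to evaluate the scaled operators that such methods use. Existing global analyses rely on self-concordance [Tran-Dinh *et al.*, 2015] or on bounded variation of the Hessian over a level set [Karimireddy *et al.*, 2018]. We borrow from the latter work the pattern of comparing a quadratic model with the objective in both directions. For $G$, however, the Hessian varies by factors $(1+\eta_j/\lambda)^3$, which have no uniform bound. We remove this dependence through monotonicity. Positivity plays a related role in width-independent packing algorithms [Diakonikolas *et al.*, 2020], whose cost is polynomial in $1/\epsilon$.

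**Lower bounds.** Lower bounds with proximal oracles are known for finite sums [Woodworth and Srebro, 2016] and for weak proximal oracles [Garber, 2026]. They do not address the passage from Γ to Ω. Theorem 4 uses the rotation argument developed for matrix-vector queries [Sun *et al.*, 2019; Braverman *et al.*, 2020]. Theorem 5 uses staggered thresholds in the manner of [Nemirovski, 1994].

## 4 The Oracle Model

A *scaled call* with $a>0$ and $y\in\mathbb R^d$ returns

$$\mathrm{prox}_{\Gamma,a}(y)=\arg\min_\eta\ \Gamma(\eta)+\tfrac12\sum_ja_j(\eta_j-y_j)^2. \tag{5}$$

The call is *Euclidean* if $a$ is a multiple of $\mathbf 1$. This is the oracle of [Sankaran *et al.*, 2020]. By duality, with $b=ay$, the answer to (5) is $(b-p)/a$, where

$$p=\arg\min_{p\in P}\ \tfrac12\sum_j(p_j-b_j)^2/a_j. \tag{6}$$

A call is therefore a weighted projection onto $P$. For trees in Example 1, it is a weighted isotonic regression and costs $O(d\log d)$ [Pardalos and Xue, 1999]. For Example 2, scaled and Euclidean calls are separable quadratic programs with the same constraints.

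An algorithm receives $z$ and learns about Γ only through calls. It may use randomness and unlimited computation. It has *accuracy* $\epsilon$ on a class of penalties if, for every Γ in the class and every $z$, its output satisfies $\|w-\mathrm{prox}_\Omega(z)\|\le\epsilon\|z\|$ with probability at least $2/3$. We count calls in the worst case.

**Proposition 1.** *For all penalties and $\epsilon\le1/2$, accuracy $\epsilon$ is attained with $O(d\log(d/\epsilon))$ Euclidean calls.*

*Proof.* Let $r=\|z\|$, $\delta=\epsilon^2r/(8\sqrt d)$ and $K_\delta=K+[-\delta,\delta]^d$. A point $s$ lies in $K_\delta$ exactly when $y=(|s|-\delta)_+^2$ lies in $P$, that is, when $\eta=\mathrm{prox}_\Gamma(y)$ is zero. Otherwise $\eta^\top y>\Gamma(\eta)$. The convex function $\sum_j\eta_j(|s_j|-\delta)_+^2$ is then larger at $s$ than anywhere on $K_\delta$, so its gradient separates $s$ from $K_\delta$.

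Run the center-of-gravity method [Nemirovski and Yudin, 1983] from $[-r,r]^d$. Since $K_\delta$ contains $[-\delta,\delta]^d$, it takes $O(d\log(dr/\delta))$ separations to find $s\in K_\delta$ with $\|s-z\|\le\mathrm{dist}(z,K)+\delta$. Soft-thresholding $s$ at δ gives $s'\in K$. Its squared distance to the projection of $z$ is at most $\|s'-z\|^2-\mathrm{dist}(z,K)^2\le\epsilon^2r^2$. Now apply (3). □

## 5 Scaled Proximal Algorithms for Subquadratic Norms

### 5.1 Newton-η: Computing $\mathrm{prox}_\Omega$

> **Algorithm 1** Newton-η
>
> **Require:** $z$, λ, number of calls $k$
> 1. Set $\eta=0$.
> 2. Repeat $k$ times:
>    - $\theta=\lambda\mathbf 1+\eta$ and $a=z^2/\theta^3$;
>    - $\xi=\mathrm{prox}_{\Gamma,a}(\eta+\theta)$;
>    - $\eta\leftarrow\frac23\eta+\frac13\xi$.
> 3. **Return** $w=z\eta/(\lambda+\eta)$.

If some $z_j$ is zero, any minimizer in (5) may be used. Remark 2 below shows how to keep $a$ strictly positive.

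**Theorem 1.** *Let Γ be a monotone penalty, or a monotone penalty plus the indicator of an order cone. Let $w^*=\mathrm{prox}_{\lambda\Omega}(z)$. The output of Algorithm 1 satisfies*

$$\|w-w^*\|^2\le2\big(\Phi(w)-\Phi(w^*)\big)\le(5/6)^k\,\|w^*\|^2. \tag{7}$$

*In particular, $\lceil11\ln(1/\epsilon)\rceil$ calls give $\|w-w^*\|\le\epsilon\|w^*\|\le\epsilon\|z\|$.*

*Proof.* Fix an iterate η and put $\mu=z^2/\theta$. For $\xi\ge0$, write $h=(\xi-\eta)/\theta$, so that every $h_j>-1$. The call minimizes

$$M(\xi)=\Gamma(\xi)-\Gamma(\eta)+\sum_j\mu_j\big(\tfrac12h_j^2-h_j\big).$$

*The step gains a third of the decrease in the model.* For a scalar $h\ge-1$,

$$\frac1{1+h/3}-1=-\frac h3+\frac{h^2}{3(3+h)}\le\frac13\Big(\frac{h^2}2-h\Big). \tag{8}$$

Together with convexity of Γ, this shows that the next iterate $\eta^+$ satisfies

$$G(\eta^+)-G(\eta)\le\tfrac13\min M. \tag{9}$$

*The model can gain half of the optimality gap.* Let $\eta^*$ minimize $G$, and put $\theta^*=\lambda\mathbf 1+\eta^*$. Define a comparison point ξ by the harmonic mean

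$$\lambda\mathbf 1+\xi=\frac{2\theta\theta^*}{\theta+\theta^*}.$$

This mean is at most $2\theta$, however large $\theta^*$ is. It also lies between $\lambda\mathbf 1$ and the arithmetic mean, so $0\le\xi\le(\eta+\eta^*)/2$. Monotonicity and convexity give

$$\Gamma(\xi)\le\tfrac12\Gamma(\eta)+\tfrac12\Gamma(\eta^*). \tag{10}$$

The harmonic mean is increasing in both arguments, so ξ belongs to every order cone that contains η and $\eta^*$. Thus (10) holds in both cases of the theorem.

Put $u=(\eta^*-\eta)/\theta>-1$. The comparison point has $h=u/(2+u)$. Since $(2+u)^2\ge4(1+u)$,

$$\frac{h^2}2-h=\frac12\Big(\frac4{(2+u)^2}-1\Big)\le\frac12\Big(\frac1{1+u}-1\Big). \tag{11}$$

Summing (11) with weights μ and adding (10) gives

$$\min M\le\tfrac12\big(G(\eta^*)-G(\eta)\big). \tag{12}$$

By (9) and (12), each call multiplies $G-\min G$ by at most $5/6$.

Optimality of $w^*$ gives $\lambda\Omega(w^*)=(z-w^*)^\top w^*$. Therefore

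$$\tfrac\lambda2\big(G(0)-\min G\big)=\tfrac12\|z\|^2-\Phi(w^*)=\tfrac12\|w^*\|^2.$$

Now (4) proves the second inequality in (7). Strong convexity of Φ proves the first. □

**Discussion.**

1. By (12), the current gap in $G$ is at most $-2\min M$. This provides a stopping rule.
2. If each call is solved to additive error δ, the final gap in $G$ grows by at most $2\delta$. The comparison point has $|h_j|\le1$. Replacing zero entries of $a$ by $\alpha>0$ therefore acts as an error of at most $2\alpha\|\theta\|^2$, which can be made arbitrarily small.

### 5.2 General Reweighted Least-Squares Formulations

Now let Γ be a finite, closed, convex, positively homogeneous function on positive semidefinite matrices, positive away from $0$. For a vector or matrix $W$, define

$$\Omega(W)=\tfrac12\inf_{\Lambda\succeq0}\big(\mathrm{tr}(W^\top\Lambda^{\dagger}W)+\Gamma(\Lambda)\big),$$

where the range of Λ must contain that of $W$. The trace norm is the case $\Gamma=\mathrm{tr}$. Passing to the monotone hull of Γ again leaves Ω unchanged.

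For an input $Z$, start from $\Lambda=0$. With $\Theta=\lambda I+\Lambda$, iterate

$$\Xi\in\arg\min_{\Xi\succeq0}\ \Gamma(\Xi)+\tfrac12\big\|\Theta^{-1/2}(\Xi-\Lambda-\Theta)\Theta^{-1}Z\big\|_F^2,\qquad \Lambda\leftarrow\tfrac23\Lambda+\tfrac13\Xi.$$

**Theorem 2.** *If Γ is monotone for the semidefinite order, then after $k$ steps $W=\Lambda(\lambda I+\Lambda)^{-1}Z$ satisfies (7) in the Frobenius norm.*

*Proof.* Relation (4) holds with $G(\Lambda)=\mathrm{tr}(Z^\top\Theta^{-1}Z)+\Gamma(\Lambda)$. For $\Xi\succeq0$, let $H=\Theta^{-1/2}(\Xi-\Lambda)\Theta^{-1/2}$. Denote its eigenvalues by $h_j>-1$ and its orthonormal eigenvectors by $v_j$, and put $\mu_j=\|Z^\top\Theta^{-1/2}v_j\|^2$. The quadratic term in the call equals $\frac12\sum_j\mu_j(h_j-1)^2$. For $t\in[0,1]$,

$$\mathrm{tr}\big(Z^\top(\Theta+t(\Xi-\Lambda))^{-1}Z\big)=\sum_j\frac{\mu_j}{1+th_j}.$$

So (8) again gives (9).

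Let $\Lambda^*$ minimize $G$, and put $U=\Theta^{-1/2}(\Lambda^*-\Lambda)\Theta^{-1/2}$. Choose the comparison point with $H=U(2I+U)^{-1}$. Then $\lambda I+\Xi=2(\Theta^{-1}+(\lambda I+\Lambda^*)^{-1})^{-1}\succeq\lambda I$, and $H\preceq U/2$. Hence $0\preceq\Xi\preceq(\Lambda+\Lambda^*)/2$, which gives (10). The matrices $H$ and $U$ share eigenvectors, so (11) gives (12). The rest of the proof of Theorem 1 is unchanged. □

### 5.3 Acc-η: A First-Order Algorithm for (1)

We place Newton-η inside a standard accelerated scheme [Tseng, 2008]. Errors are tracked in the spirit of [Schmidt *et al.*, 2011]. Because (7) is a relative bound, the number of inner calls does not depend on the data.

> **Algorithm 2** Acc-η
>
> **Require:** a convex $L$-smooth $f$, λ, $T$
> 1. Set $x_0=v_0=0$, $A_0=0$ and $m=\lceil11\ln(8T)\rceil$.
> 2. For $k=0,\dots,T-1$:
>    - $\alpha_k=(k+1)/(2L)$ and $A_{k+1}=A_k+\alpha_k$;
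>    - $y_k=(A_kx_k+\alpha_kv_k)/A_{k+1}$;
>    - $v_{k+1}=$ Newton-η$(v_k-\alpha_k\nabla f(y_k),\ \alpha_k\lambda,\ m)$;
>    - $x_{k+1}=(A_kx_k+\alpha_kv_{k+1})/A_{k+1}$.

**Theorem 3.** *Let Γ be as in Theorem 1, and let $x^*$ solve (1) with $\|x^*\|\le R$.*

*(a) If $f=F\circ X$ is $L$-smooth, then $\psi(x_T)-\psi(x^*)\le8LR^2/T^2$.*

*(b) If $F$ is $\rho$-Lipschitz, take $f=F_\tau\circ X$, where $F_\tau$ is the Moreau envelope with $\tau=4\|X\|R/(\rho T)$. Then $\min_{k\le T}\psi(x_k)-\psi(x^*)\le4\rho\|X\|R/T$.*

*Proof.* Put $g=f+\lambda\Omega$, and suppose first that $g(x_k)\ge g(x^*)$ for all $k$. This holds automatically in (a). Define

$$e_k^2=2A_k\big(g(x_k)-g(x^*)\big)+\|v_k-x^*\|^2.$$

Let $g_k\le g$ be obtained by linearizing $f$ at $y_k$. Smoothness, convexity of $g_k$, and $L\alpha_k^2\le A_{k+1}$ give

$$A_{k+1}g(x_{k+1})\le A_kg(x_k)+\big[\alpha_kg_k(v_{k+1})+\tfrac12\|v_{k+1}-v_k\|^2\big].$$

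Up to a constant, the bracket is the objective passed to Newton-η. Let $\bar v$ be its exact minimizer, and put $\kappa=(5/6)^{m/2}\le1/(8T)$. By (7) and strong convexity,

$$2A_{k+1}\big(g(x_{k+1})-g(x^*)\big)+\|\bar v-x^*\|^2\le e_k^2+\kappa^2\|\bar v\|^2.$$

If $e_k\le2R$, this implies $\|\bar v\|\le3R+\kappa\|\bar v\|$, so $\|\bar v\|\le4R$. Since $\|v_{k+1}-\bar v\|\le\kappa\|\bar v\|$, we get $e_{k+1}\le e_k+2\kappa\|\bar v\|\le e_k+R/T$. As $e_0\le R$, induction gives $e_T\le2R$. Finally $A_T\ge T^2/(4L)$, so $g(x_T)-g(x^*)\le8LR^2/T^2$. This proves (a).

If the initial supposition fails, the same bound holds trivially for $\min_kg(x_k)$. For (b), use smoothing [Nesterov, 2005]: here $L=\|X\|^2/\tau$ and $0\le F-F_\tau\le\tau\rho^2/2$. The error is at most $8\|X\|^2R^2/(\tau T^2)+\tau\rho^2/2=4\rho\|X\|R/T$. □

Each iteration uses one product with $X$, one with $X^\top$, one evaluation of $\nabla F$ or $\mathrm{prox}_{\tau F}$, and $O(\log T)$ scaled calls.

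## 6 Lower Bounds

Throughout this section $\lambda=1$. A hard instance extends to any larger dimension by adding coordinates with $z_j=0$ and penalty $\eta_j$.

### 6.1 Scaling Is Necessary

**Theorem 4.** *For all large $d$, accuracy $d^{-6}$ requires at least $cd$ Euclidean calls. This holds even for monotone penalties with $\|\eta\|_1\le\Gamma(\eta)\le\frac32\|\eta\|_1$ on $\mathbb R^d_+$.*

*Proof.* Split $d=2m+2$ coordinates into equal blocks $A$ and $B$. Let $E_A$ and $E_B$ be the $m$-dimensional spaces of zero-sum vectors supported on these blocks. Let $\eta^0$ equal $m^3$ on $A$ and $1$ on $B$. Decompose any vector as $\eta=t\eta^0+\Pi\eta$, where Π projects orthogonally to $\eta^0$.

Let $Q$ project onto a uniformly random subspace $U\subset E_A\oplus E_B$ of dimension either $m-2$ or $m+2$. Set

$$\tilde\Gamma(\eta)=\mathbf 1^\top\eta+\max\Big\{\tfrac14\|Q\eta\|,\ \tfrac12\|\Pi\eta\|-\tfrac t8\Big\},\qquad\Gamma=\tilde\Gamma+I_{\mathbb R^d_+}.$$

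The maximum is $5/8$-Lipschitz, so Γ is monotone. On $\mathbb R^d_+$ the maximum lies in $[0,\|\eta\|/2]$, which gives the stated bounds.

*Step 1: two products with $Q$ simulate a call.* If the first term attains the maximum at η, then $\|\Pi\eta\|\le t/2$. Such an η is zero or strictly positive. Hence $\mathrm{prox}_{\tau\Gamma}(y)$ is one of three candidates:

- the origin;
- the unconstrained point $\mathrm{prox}_{\tau\tilde\Gamma}(y)$;
- the constrained solution with the first term of the maximum deleted.

The maximum depends only on $t$, $\|Q\eta\|$ and $\|(\Pi-Q)\eta\|$. The second candidate is therefore computed from $Q(y-\tau\mathbf 1)$ by solving a problem in three scalars. The third does not depend on $Q$, and one more product evaluates its objective. The best feasible candidate is the answer.

*Step 2: $\mathrm{prox}_\Omega$ reveals $\dim U$.* Fix a unit vector $v\in E_B$. Put $\bar\eta=\eta^0+v/m$ and $z=\mathbf 1+\bar\eta$. Up to an additive constant, $G$ equals

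$$\sum_j\frac{(\eta_j-\bar\eta_j)^2}{1+\eta_j}+\max\Big\{\tfrac14\|Q\eta\|,\ \tfrac12\|\Pi\eta\|-\tfrac t8\Big\}. \tag{13}$$

Let Δ be the minimum of (13), attained at $\eta^*$. Then $w^*-\bar\eta=(\eta^*-\bar\eta)/(1+\eta^*)$. In particular $\|w^*-\bar\eta\|^2\le\Delta$.

Suppose that $\dim U=m-2$. In orthonormal bases of $E_A$ and $E_B$, represent $U$ as the row space of a standard Gaussian matrix $[Y_A\ Y_B]$. The vector $x=-Y_A^\dagger Y_Bv\in E_A$ satisfies $Q(x+v)=0$. The inverse Wishart mean gives $\mathbb E\|x\|^2=\mathbb E\,\mathrm{tr}(Y_AY_A^\top)^{-1}=m-2$. So $\|x\|^2\le m\ln m$ with probability $1-o(1)$. The maximum in (13) then vanishes at $\bar\eta+x/m$, which gives $\Delta\le\|x\|^2/m^5$ and

$$\|w^*-\bar\eta\|\le m^{-2}\sqrt{\ln m}.$$

Suppose instead that $\dim U=m+2$. Then $U\cap E_B$ is nonzero. A random unit vector $u$ in it is uniform on the sphere of $E_B$, so $|u^\top v|\ge(m\ln m)^{-1/2}$ with probability $1-o(1)$. Evaluating (13) at $\eta^0$ gives $\Delta\le1/(2m^2)$. It follows that $|u^\top\eta^*|\le\|Q\eta^*\|\le2/m^2$, and that $1+\eta_j^*\le3$ on $B$. For large $m$,

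$$\|w^*-\bar\eta\|\ge\tfrac13|u^\top(\eta^*-\bar\eta)|\ge\tfrac14m^{-3/2}/\sqrt{\ln m}.$$

The permitted error is $d^{-6}\|z\|\le m^{-5/2}$. Testing whether $\|w-\bar\eta\|\le m^{-7/4}$ thus identifies the dimension with probability at least $2/3-o(1)$ in each case. The two distributions of transcripts must have total variation distance at least $1/3-o(1)$.

*Step 3: few products cannot reveal $\dim U$.* The span of past queries and answers is invariant under $Q$. We may therefore assume that each new query $x$ is a unit vector of $E_A\oplus E_B$ orthogonal to this span. By rotation invariance and induction, after $i$ queries the remaining part of $U$ is conditionally uniform, of dimension $m\pm2-i$ in a space of dimension $2m-2i$.

The next answer is $\beta x+\sqrt{\beta(1-\beta)}\,g$. Here $g$ is a uniform unit vector of the remaining space orthogonal to $x$. Independently, $\beta\sim\mathrm{Beta}(\alpha\pm1,\alpha\mp1)$ with $\alpha=(m-i)/2$. The Kullback–Leibler divergence between the two Beta laws is

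$$2\,\mathbb E_{\mathrm{Beta}(\alpha+1,\alpha-1)}\ln\frac{\beta}{1-\beta}=\frac2\alpha+\frac2{\alpha-1}\le\frac8{m-i-2}.$$

For $m/100$ products and large $m$, the chain rule bounds the total divergence by $0.09$. Pinsker's inequality bounds the total variation distance by $0.22$. Hence more than $m/200$ calls are needed. □

### 6.2 Hiding Constraints from Scaled Calls

The remaining two bounds use the same device. Let $\ell$ be even, and let $\omega_1,\dots,\omega_\ell$ be random. Let $P_1\supseteq\dots\supseteq P_\ell=P$ be closed convex sets, with $P_k$ determined by $\omega_{\le k}$. We view calls as projections (6).

**Lemma 1.** *Suppose that for each fixed query and each $k\le\ell/2$ there is an event, "the query stops at $k$", determined by $\omega_{\le k}$, with these properties:*

*(i) Given any $\omega_{<k}$, it has probability at least $1/2$.*

*(ii) Given any $\omega_{\le k}$ in the event, the projection onto $P_k$ lies in $P$ with probability at least $1-1/\ell$.*

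*Suppose also that, given any $\omega_{\le\ell/2}$, each fixed $w$ is within $\epsilon\|z\|$ of $\mathrm{prox}_\Omega(z)$ with probability at most $1/2$. Then accuracy $\epsilon$ requires more than $\ell/40$ scaled calls.*

*Proof.* Fix the random seed of an algorithm that makes $T\le\ell/40$ calls. Simulate each call by revealing new variables $\omega_k$, in order, until the query stops. Answer with the projection onto that $P_k$. Abort if more than $\ell/2$ variables are needed.

By (i), the expected number of revealed variables is at most $2T$. The simulation therefore aborts with probability at most $1/10$. By (ii), some answer is wrong with probability at most $T/\ell\le1/40$. The simulated output depends only on $\omega_{\le\ell/2}$. So the true success probability is at most $1/2+1/10+1/40<2/3$. Averaging over the seed completes the proof. □

### 6.3 Monotonicity Is Necessary

**Theorem 5.** *For all large $d$, accuracy $1/100$ requires at least $cd^{1/5}$ scaled calls. This holds even for polyhedral penalties that are finite on $\mathbb R^d_+$.*

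The construction hides small sets of coordinates $B_k$. A projection can satisfy its constraints cheaply by making $p$ negative there, and this conceals all later constraints. Problem (3) has no such option, since $s^2\ge0$.

*Proof.* Set

$$\gamma=\frac1{4\ell},\quad m=512\ell,\quad\beta=\frac\gamma{2m},\quad n=\beta^{-2}=2^{24}\ell^4,\quad d=64\ell n=2^{30}\ell^5.$$

Choose disjoint sets $N_1,B_1,\dots,N_\ell,B_\ell$ uniformly at random, with $|N_k|=n$ and $|B_k|=m$. Put $\omega_k=(N_k,B_k)$ and

$$C_k(p)=\frac1n\sum_{j\in N_k}(p_j)_++\beta\sum_{j\in B_1\cup\dots\cup B_k}p_j-k\gamma,$$

$$P_k=\{p\le\mathbf 1:\ C_1(p),\dots,C_k(p)\le0\}.$$

The polyhedron $P_\ell$ is closed downward and has $0$ in its interior. Its support function is a penalty of the required kind.

Fix a query $(a,b)$ and $\omega_{<k}$. For each coordinate not yet used, define

$$\phi_j(t)=\min(1,b_j-a_jt),\qquad\pi_j=\phi_j(0)_+,\qquad r_j(t)=\pi_j-\phi_j(t)_+.$$

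For $t\ge0$, both $\pi_j$ and $r_j(t)$ lie in $[0,1]$. Bars denote averages over these unused coordinates.

Let $p$ be the projection onto $P_k$, and let $\nu\ge0$ be the multiplier of $C_k$. The optimality conditions give

$$p_j=\phi_j(\nu\beta)\ \text{ on }B_k,\qquad(p_j)_+=\phi_j(\nu/n)_+\ \text{ on }N_k.$$

On the coordinates that remain unused after $\omega_k$, they give $p_j=\phi_j(0)$. Say that the query stops at $k$ if

$$\frac1n\sum_{j\in N_k}(p_j)_+\ge\bar\pi-\frac\gamma4. \tag{14}$$

*Property (i).* If $\bar\pi\le\gamma/4$, then (14) always holds. Otherwise choose $t_0>0$ with $\bar r(t_0)=\gamma/8$. This is possible because $\bar r$ rises continuously from $0$ to $\bar\pi$. Consider the events

$$\frac1n\sum_{j\in N_k}\phi_j(t_0)_+\ge\bar\pi-\frac\gamma4,\qquad\sum_{j\in B_k}r_j(t_0)\ge8. \tag{15}$$

The first average has mean $\bar\pi-\gamma/8$ and variance at most $1/(4n)$. The second sum has mean $16$ and variance at most $16$. By Chebyshev's inequality, both events hold with probability at least $1-16/(n\gamma^2)-1/4\ge1/2$.

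Assume (15), and suppose that $\nu>nt_0$. Since $n\beta\ge1$, concavity of $\phi_j$ gives, for $j\in B_k$,

$$p_j\le\phi_j(0)-n\beta\big(\phi_j(0)-\phi_j(t_0)\big)\le1-n\beta\,r_j(t_0).$$

Then $C_k(p)\le1+\beta km-8n\beta^2-k\gamma<0$, which contradicts $\nu>0$. So $\nu/n\le t_0$, and the first event in (15) implies (14).

*Property (ii).* Condition on $\omega_{\le k}$ satisfying (14). Removing $N_k\cup B_k$ changes the average of π by at most $(n+m)/(62\ell n)\le\gamma/8$. Apply Chebyshev's inequality and a union bound. Except with probability $16\ell/(n\gamma^2)\le1/\ell$, the average of π on every later $N_i$ is at most $\bar\pi+\gamma/4$. In that case, for all $i>k$,

$$C_i(p)\le C_k(p)+\gamma/2+(i-k)\beta m-(i-k)\gamma\le0.$$

*No fixed output is accurate.* Take $z=\mathbf 1$. By symmetry and uniqueness, the projection $s^*$ in (3) is constant on each $N_k$. There $C_k((s^*)^2)\le0$ gives $(s_j^*)^2\le k\gamma\le1/4$, so $w_j^*\ge1/2$. Outside all the chosen sets, $w_j^*=0$.

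Let $N'=\bigcup_{k>\ell/2}N_k$, which has size $d/128$. If $\|w-w^*\|\le\sqrt d/100$, at most $0.0016d$ coordinates are in error by $1/4$ or more. The set $S=\{j:w_j\ge1/4\}$ then has size at most $d/32$ and contains at least half of $N'$. Given $\omega_{\le\ell/2}$, a fixed set of that size contains an expected fraction at most $1/31$ of $N'$. By Markov's inequality, it contains half with probability at most $2/31$.

Lemma 1 applies with $\ell=d^{1/5}/64$. □

### 6.4 The Logarithm Is Necessary

**Theorem 6.** *For all small $\epsilon$ and all $d\ge\ln(1/\epsilon)$, accuracy $\epsilon$ on monotone penalties requires at least $c\ln(1/\epsilon)$ scaled calls.*

*Proof.* For $\sigma\in\{1,\dots,8\}$, put $\eta^\sigma=(\sigma,\sigma+1)$ and $q^\sigma=(1+\eta^\sigma)^{-2}\in(0,1)^2$. For $x\in\mathbb R^2$, let $e=\eta^\sigma+x-q^\sigma$ and define

$$V(\sigma,x)=(e_1,\ e_2,\ x_1e_2,\ x_2e_1).$$

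At $x=q^\sigma$, this vector is $\big(\sigma,\ \sigma+1,\ 1/(1+\sigma),\ \sigma/(2+\sigma)^2\big)$. A nontrivial linear combination of these entries is a nonzero rational function of σ whose numerator has degree at most four. Hence any five of the eight vectors span $\mathbb R^4$. By continuity, there is an absolute $r\in(0,1/100)$ such that this remains true when each $x$ moves by less than $r$. Put $\delta=r^2/72$.

Use $\ell$ pairs of coordinates, and write $p=(\delta q_1,\dots,\delta^\ell q_\ell)$ with $q_k\in\mathbb R^2$. Let the $\omega_k$ be independent and uniform on $\{1,\dots,8\}$. Define

$$C_k(p)=\sum_{i\le k}\delta^i\langle\eta^{\omega_i},q_i-q^{\omega_i}\rangle+\tfrac12\delta^k\|q_k-q^{\omega_k}\|^2.$$

Let $D_k$ be the set of $p$ with all $q_i\in[0,1]^2$ and $C_1(p),\dots,C_k(p)\le0$. Let $P_k=D_k-\mathbb R^{2\ell}_+$. Each $C_k$ is convex, nondecreasing on this box, and negative at $0$. The support function of $P_\ell$ is thus a monotone penalty, and $P_k\cap\mathbb R^{2\ell}_+=D_k$.

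Replacing $b$ by $b_+$ does not change the answer to a call. We may therefore assume $b\ge0$, in which case the projection onto $P_k$ lies in $D_k$. Say that the query stops at $k$ if this projection satisfies $\|q_k-q^{\omega_k}\|\ge r$.

*Property (ii).* If the query stops, then for every $i>k$,

$$C_i(p)\le C_k(p)-\tfrac12\delta^kr^2+18\sum_{j>k}\delta^j\le\delta^k\big(36\delta-r^2/2\big)=0.$$

*Property (i).* Fix $\omega_{<k}$, and suppose that the query does not stop when $\omega_k=\sigma$. Then $x=q_k$ is interior to $[0,1]^2$. Of the constraints $C_1,\dots,C_k$, only $C_k$ involves this pair. On the pair, optimality therefore reads $(b-\delta^kx)/a=\nu e$ for some $\nu\ge0$. Eliminating ν gives

$$a_2(b_1-\delta^kx_1)e_2=a_1(b_2-\delta^kx_2)e_1.$$

So $V(\sigma,x)$ is orthogonal to a nonzero vector that depends only on the query and on $k$. By the choice of $r$, this happens for at most four of the eight values of σ.

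*No fixed output is accurate.* Let $z$ equal $\delta^{k/2}$ on pair $k$, so that $\|z\|\le1$. Problem (3) minimizes the convex function $\|z-\sqrt p\|^2$ over $D_\ell$. At the point with $q_k=q^{\omega_k}$ for all $k$, every $C_k$ vanishes and the gradient of this function is $-\nabla C_\ell$. That point is therefore optimal.

The first coordinate of $w^*$ in pair $k$ is then $\delta^{k/2}\omega_k/(1+\omega_k)$. Its possible values are at least $\delta^{k/2}/72$ apart. If $\epsilon<\delta^{(\ell+2)/4}/144$, a fixed output is accurate for at most one value of $\omega_{\ell/2+1}$. Apply Lemma 1 with $\ell$ a sufficiently small constant multiple of $\ln(1/\epsilon)$. □

### 6.5 General Discussion

| Penalty | Euclidean calls | Scaled calls |
|---|---|---|
| Arbitrary | $\tilde\Theta(d)$ | between $cd^{1/5}$ and $O(d\log d)$ |
| Monotone | $\tilde\Theta(d)$ | $\Theta(\log d)$ |

Table 1: Number of calls to Γ needed to compute $\mathrm{prox}_\Omega$ to accuracy $d^{-6}$. The tilde hides a factor $\log d$.

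- Computing $\mathrm{prox}_\Omega$ is problem (1) with $X=I$ and the squared loss. The lower bounds therefore apply to every learning algorithm that accesses the regularizer only through these calls, including ADMM-η and CP-η.
- Suppose that a method guarantees objective error $C\|z\|^2/T^\alpha$ after $T$ calls for all penalties. By Theorem 5 and strong convexity, $C$ must grow at least like $d^{\alpha/5}$. Theorem 3 has no such factor.
- Sankaran *et al.* [2020] note that a norm can have several penalties. The choice matters. The norms of Theorem 5 need $cd^{1/5}$ scaled calls to Γ, while 51 scaled calls to $\bar\Gamma$ reach the same accuracy.

## 7 Conclusions and Future Directions

The proximal operator of every subquadratic norm reduces to $O(\log(1/\epsilon))$ scaled proximal problems for its monotone penalty. This order is optimal, and dropping either scaling or monotonicity makes the worst-case cost polynomial in the dimension. We have not determined the exact exponent for non-monotone penalties with scaled calls, or the complexity of Euclidean calls for monotone penalties at constant accuracy. It is also open whether warm starts can remove the factor $\log T$ from Theorem 3.
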